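# The Price of Count-Free Graph Exploration in Multi-agent Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph exploration algorithm (GEA) of Zhaikhan and Sayed replaces visit counts by the disagreement among the Q-estimates of neighbouring agents. This paper determines how much regret such a replacement must cost. Suppose that $K$ agents learn sample means in a bandit and, after trying each action once, act on their current estimates alone. For deterministic or regular continuous rewards with a fixed gap, the best possible regret is $\Theta(T^{2/(3K+1)})$. The lower bound holds for every measurable policy, even on the complete graph. It extends to all discount factors and step sizes when the initial distribution has an atom. The upper bound is attained by a local policy on every connected graph. When the random initialization is never forgotten, we show that GEA has regret $\Omega(T/\log T)$ and that no monotone redesign of its temperature achieves $O(T^{1/(2K)})$. A simple rule based on the same disagreement achieves $O(T^{2/(K+2)})$ in bandits.

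## I. Introduction

A reinforcement learning agent has to decide when an action has been tried often enough. Most algorithms with guarantees decide this from visit counts and elapsed time. In a bandit with a fixed reward gap, this information gives regret logarithmic in the horizon $T$ [2], [3].

Zhaikhan and Sayed [1] proposed another source of information for networked agents. Each agent runs Q-learning on its own copy of an environment and compares its estimates with those of its neighbours. Their sample variance sets both an exploration bonus and a Boltzmann temperature. The analysis in [1] concerns convergence, and regret is examined only in simulations. This leaves open how good a regret guarantee any policy of this kind could have, and how the answer depends on the graph.

The obstacle is that agents can agree by accident. A policy that stops trying a bad action at certain values of the estimates also stops when a good action produces those values by chance. We show that this forces polynomial regret for every fixed number of agents, already with one state and two actions. For sample-mean learning, the exponent is exactly $2/(3K+1)$.

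The exponent depends on the size of the network and not on its shape. An agent on a path has at most two neighbours, but disagreement anywhere triggers exploration that spreads along the edges. A lasting mistake therefore needs a coincidence among all $K$ agents.

## II. Related Work

Exploration by the spread of an ensemble was proposed for single agents in [4], [5]. Cassel, Levy and Mansour [6] obtained polylogarithmic bandit regret from $O(\log T)$ batch estimates. Cassel and Rosenberg [7] sharpened this and extended it to episodic MDPs. These ensembles grow with the horizon and receive their data from a central scheduler. We consider a fixed number of agents that collect their own data. Janz, Akhavan and Szepesvári [8] proved that linear ensemble sampling needs an ensemble size linear in the dimension. That bound concerns one algorithm, whereas ours allows arbitrary functions of the estimates.

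A second line of work restricts the information available to a bandit policy. Cover and Hellman [9] treated time-invariant finite memory. The closest recent result is that of Gore and Kalyanakrishnan [10]. Their indices use an arm's whole history, including its count, but stay frozen between its plays. Polylogarithmic regret is then impossible, while subpolynomial regret is attainable. Our restriction rules out subpolynomial regret as well.

Cesa-Bianchi et al. [11] showed that monotone time-based Boltzmann schedules either explore too long or commit too early. Singh et al. [12] bounded the regret of such schedules in Q-learning. Our lower bounds use the same dilemma, together with the familiar danger of unlucky first rewards [13]. Our optimal policy uses rare digit patterns in place of a counter, an idea borrowed from probabilistic counting [14].

## III. Markov Decision Process (MDP)

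There are $K\ge2$ agents on a connected undirected graph. The neighbourhood $\mathcal N_k$ contains $k$ and has size $N_k\ge2$. Each agent interacts with an independent copy of an MDP with one state, $A$ actions and discount factor $\gamma\in[0,1)$. Action $a$ gives bounded i.i.d. rewards with mean $\mu(a)$. Lower bounds for this model also hold for any class of MDPs that contains it.

Let $a_{k,n}$ be the action of agent $k$ at time $n$, and let $\mu^\star=\max_a\mu(a)$. The network regret is

$$R(T)\triangleq\mathbb E\sum_{n=0}^{T-1}\sum_{k=1}^K\big(\mu^\star-\mu(a_{k,n})\big).$$

Dividing by $K(1-\gamma)$ gives the expectation of the regret used in [1]. We write $\Delta$ for the smallest positive value of $\mu^\star-\mu(a)$.

### A. Q-learning over a graph

The initial values $Q_{k,0}(a)$ are drawn independently from a distribution $\mathcal M$ with bounded support and mean zero. When agent $k$ plays $a$ for the $j$-th time and receives $r$, it sets

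$$Q_{k,n+1}(a)=(1-\alpha_j)Q_{k,n}(a)+\alpha_j\Big(r+\gamma\max_{a'}Q_{k,n}(a')\Big),\tag{1}$$

where the step sizes $\alpha_j\in(0,1]$ are deterministic. Its other entries do not change. The index $j$ enters the step size but is hidden from the behavioural policy. The local disagreement is

$$\sigma_{k,n}^2(a)\triangleq\frac1{N_k-1}\sum_{\ell\in\mathcal N_k}\big(Q_{\ell,n}(a)-\overline Q_{k,n}(a)\big)^2,$$

where $\overline Q_{k,n}(a)$ is the neighbourhood average. We drop indices that are clear from context.

## IV. Exploration Strategies

**Definition 1 (Count-free policy).** A policy is *count-free* if the agents draw their actions independently from distributions $\eta_k(\cdot\mid Q_{1,n},\dots,Q_{K,n})$, where the $\eta_k$ are fixed Borel maps. It is *local* if $\eta_k$ reads only the tables in $\mathcal N_k$. The policy may be preceded by a *warm start*, in which every agent plays each action once, in numerical order.

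The implemented GEA is local and count-free. It applies a Boltzmann distribution to $Q_k+\sigma_k$ with inverse temperature $(\ln L_k)/D_k$. Here $D_k$ is the range of $Q_k+\sigma_k$ over the actions, and

$$L_k=\max\Big\{1,\ \log_{\bar\alpha}\prod_a\frac{N_k\sigma_k^2(a)}{\sigma_q^2}\Big\},\tag{2}$$

with $\bar\alpha\in(0,1/4]$ and $\sigma_q^2$ the variance of $\mathcal M$. The displayed definition in [1] has the reciprocal fraction, which leaves the temperature undefined at small disagreement. We follow Step 2 of their convergence proof, which agrees with the limiting behaviour they describe.

With two actions, GEA plays the trailing action with probability $1/(1+L_k)$. The next definition lets any monotone function of the disagreements take its place.

**Definition 2 (Tempered policy).** A count-free policy on the actions $\{0,1\}$ is *tempered* if there are $\lambda\ge0$ and nonnegative functions $F_k$, nondecreasing in each argument, such that

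$$\eta_k(1)\ge F_k\big(\sigma_k(1),\sigma_k(0)\big),$$

with equality whenever $Q_k(1)+\lambda\sigma_k(1)<Q_k(0)+\lambda\sigma_k(0)$.

### A. Two local policies

Throughout, $b\triangleq(3K+1)/2$. Writing $\operatorname{frac}$ for the fractional part, define

$$U(q)\triangleq\inf\big\{2^{-i}:\ i=0,1,2,\dots,\ \operatorname{frac}(4^{Ki}q)<2^{-i}\big\}\in[0,1].$$

Thus $U(q)$ is small when a prescribed long block of binary digits of $q$ vanishes. We consider two exploration rates:

$$u_k(a)=\min\{1,\sigma_k(a)^K\},\tag{3}$$

$$u_k(a)=\min\Big\{1,\ \max\big\{\sigma_k^2(a),U(Q_k(a))\big\}^b\Big\}\,\mathbb I(\sigma_k(a)>0).\tag{4}$$

Rule (3) uses disagreement alone. Under (4), each update also produces a waiting rate, which stays recorded in the digits of the estimate until the next update.

> **Algorithm 1: Count-free exploration over a graph.** At each time, every agent $k$:
> 1. receives its neighbours' estimates and computes $u_k(a)$ for all $a$, using (3) or (4);
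> 2. selects each action $a$ with probability $u_k(a)/A$, and a maximizer of $Q_k$ with the remaining probability;
> 3. observes the reward and applies (1).

## V. Analysis and Discussions

The general lower bound uses two actions, $0$ and $1$, and two assumptions.

**Assumption 1 (Initialization).** One of the following holds:

1. $\gamma=0$ and $\alpha_1=1$. In this case put $q_0=0$.
2. $\mathcal M$ has an atom $q_0$. The discount factor and step sizes are arbitrary.

Put $h=\alpha_1/8$. In the hard instances, action $0$ always pays $(1-\gamma)q_0$ and action $1$ pays $(1-\gamma)q_0+\xi$, where

$$P_+:\ \xi\sim\mathrm{Unif}[-\tfrac12,1],\qquad P_\mu:\ \xi\sim\mathrm{Unif}[\mu-h,\mu+h],\quad\mu\in[-3h,-h].\tag{5}$$

Every instance has gap at least $h$, and none depends on $T$.

Let $\mathcal O$ be the event that all agents play $0$ at time $0$ and play $1$ at time $1$. In the second case of Assumption 1, $\mathcal O$ also requires all initial values to equal $q_0$. Its probability $p_0$ is the same for all instances in (5).

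**Assumption 2 (Opening moves).** $p_0>0$.

This holds under a warm start. It also holds for every policy that gives each action positive probability.

**Theorem 1 (Lower bound for all count-free policies).** *Under Assumptions 1 and 2, there is $c>0$, depending only on $\alpha_1$ and $p_0$, such that for every $T\ge3$ some instance in (5) has*

$$R(T)\ge c\,T^{2/(3K+1)}.$$

*Moreover, a single instance satisfies this inequality for infinitely many $T$.*

*Proof.* See Appendix A. ∎

The exponent can be explained informally as follows. With regret budget $B$, the agents have about $B^K$ combinations of sample sizes at which to abandon a bad action. Their estimates have $K-1$ differences, each spread over a width of order at least $B^{-1/2}$. The estimates at which they stop must therefore fill a volume of order $B^{-K-(K-1)/2}$. The first rewards of a good action fall in this set with comparable probability, at a cost of order $T$. Hence $B\gtrsim TB^{-(3K-1)/2}$.

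For sample means with a warm start, $c$ is an absolute constant. The first assertion then also covers policies tuned to $T$. In particular, polylogarithmic regret requires $K=\Omega(\log T/\log\log T)$ agents, which is close to the ensemble sizes used in [6], [7].

**Theorem 2 (Matching upper bound on every connected graph).** *Let $\gamma=0$ and $\alpha_j=1/j$, with rewards in $[-1,1]$. Suppose that each reward is either deterministic or has a bounded density that is bounded away from zero on some interval. Then Algorithm 1, with rule (4) and a warm start, satisfies*

$$R(T)\le C\,T^{2/(3K+1)}\qquad\text{for all }T\ge1.$$

*The constant depends only on $K$, $A$, $\Delta$, the density bounds and the interval lengths.*

*Proof.* See Appendix B. ∎

The constant is uniform over (5), so the two theorems match without logarithmic factors. Rule (4) reads arbitrarily fine digits, and its purpose is to show that Theorem 1 is sharp.

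### A. Persistent random initialization

Assumption 1 excludes atomless initial values that are never overwritten. Their decaying trace carries information about the number of updates, and the argument in [1] relies on this trace. It does not rescue tempered policies, even when rewards are deterministic.

**Theorem 3 (Lower bound for tempered policies).** *Let $\alpha_j=1/(j+1)$ and $\gamma\in[0,1)$, and let $\mathcal M$ have positive variance. There are two instances with deterministic rewards, depending only on $\mathcal M$, such that every tempered policy has*

$$\limsup_{T\to\infty}\frac{R(T)}{T^{1/(2K)}}=\infty$$

*on at least one of them. On one of them, GEA has $R(T)=\Omega(T/\log T)$.*

*Proof.* See Appendix C. ∎

**Theorem 4 (Disagreement alone).** *Let $\alpha_j=1/(j+1)$ and $\gamma=0$, and let $\mathcal M$ have a bounded density supported in $[-1,1]$. For arbitrary reward distributions on $[-1,1]$, Algorithm 1 with rule (3) satisfies $R(T)\le C\,T^{2/(K+2)}$. The constant depends only on $K$, $A$, $\Delta$ and $\mathcal M$.*

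*Proof.* See Appendix B. ∎

With two actions, rule (3) is tempered. In the setting of Theorem 4, the best exponent of a tempered policy therefore lies between $1/(2K)$ and $2/(K+2)$ on every connected graph. This improves on the almost linear regret of GEA while using the same messages.

## VI. Conclusion

We showed that replacing counts by the current estimates of $K$ agents has a polynomial cost. For sample-mean learning in the bandits of Theorem 2, the optimal regret is $\Theta(T^{2/(3K+1)})$ on every connected graph. Our upper bounds concern only the case of one state and $\gamma=0$, and longer planning horizons may force a larger exponent. We also leave open the exact exponent for tempered policies, and the power of non-monotone policies under persistent atomless initialization.

## Appendix A: Proof of Theorem 1

Here $C$ denotes constants that depend only on $\alpha_1$ and $p_0$. Let $\mathcal B=[-4h,0]^K$. We say that the network is *at* $x$ if $Q_k(0)=q_0$ and $Q_k(1)=q_0+x_k$ for all $k$. Draw in advance the values $\xi_{k,1},\xi_{k,2},\dots$ that agent $k$ will receive from action $1$. They are independent of $\mathcal O$.

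**Lemma 1.** *On $\mathcal O$, the network is at $(\alpha_1\xi_{k,1})_k$ at time $2$. At any $x\in\mathcal B$, playing $0$ changes no table. Under $P_\mu$, on $\mathcal O$, the network stays in $\mathcal B$. After $j\ge1$ plays of action $1$, its $k$-th coordinate is*

$$X_{k,j}=W_j\mu+Y_{k,j}.$$

*Here $W_j\ge\alpha_1$ is deterministic. The variables $Y_{k,j}$ are independent across agents and have a density $g_j\le C\sqrt j$ that does not depend on $\mu$.*

*Proof.* The first claim follows by substitution in (1). At $x\in\mathcal B$, every table has maximum $q_0$. Action $0$ therefore has target $q_0$, and action $1$ maps $x_k$ to $(1-\alpha_j)x_k+\alpha_j\xi_{k,j}$. Under $P_\mu$ we have $\xi_{k,j}\in[-4h,0]$, so the network stays in $\mathcal B$ and

$$X_{k,j}=\sum_{i=1}^jw_{j,i}\,\xi_{k,i},\qquad w_{j,i}=\alpha_i\prod_{l=i+1}^j(1-\alpha_l).$$

The weights sum to $W_j=1-\prod_{i\le j}(1-\alpha_i)\ge\alpha_1$. By Cauchy–Schwarz, the variance of $X_{k,j}$ is at least $h^2\alpha_1^2/(3j)$. A sum of independent uniform variables has a log-concave density. A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ [15, Lemma 5.5]. ∎

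**Proof of Theorem 1.** Consider the horizon $T+2$, with $T\ge1$. Suppose that the regret is at most $B$ under $P_+$, and also under $P_\mu$ for all $\mu$ in a set $\mathcal G$ of Lebesgue measure at least $h$. The plays at time $1$ give $B\ge hp_0$.

Let $p(x)$ be the probability that some agent plays $1$ when the network is at $x$. Define

$$\tau(x)=\sum_{i=0}^{T-1}(1-p(x))^i.$$

This is the expected waiting time for such a play, truncated at $T$.

*Step 1: the instance $P_+$.* Given $\mathcal O$, the position at time $2$ has density $(12h)^{-K}$ on $\mathcal B$. From position $x$, the initial run of times at which everybody plays $0$ has expected length at least $\tau(x)-1$ within the horizon. Each such time costs at least $1/4$. Hence

$$\int_{\mathcal B}\tau(x)\,dx\le(4h)^K+\frac{4(12h)^KB}{p_0}\le C^KB.\tag{6}$$

*Step 2: the instances $P_\mu$.* Fix $\mu\in\mathcal G$ and put $J=\lceil2B/(hp_0)\rceil\le CB$. Given $\mathcal O$, Markov's inequality shows that action $1$ is played at most $J$ times with probability at least $1/2$. On that event, each of the times $2,\dots,T+1$ is spent at a vector of action-$1$ counts $\mathbf j\in\{1,\dots,J\}^K$.

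A count vector is never revisited once it has been left. Given $\mathcal O$ and all the $\xi_{k,i}$, the expected number of these times spent at $\mathbf j$ is therefore at most $\tau(X_{1,j_1},\dots,X_{K,j_K})$. By Lemma 1,

$$\frac T2\le\sum_{\mathbf j\in\{1,\dots,J\}^K}\int_{\mathcal B}\tau(x)\prod_{k=1}^Kg_{j_k}(x_k-W_{j_k}\mu)\,dx.\tag{7}$$

*Step 3: averaging over $\mu$.* Integrate (7) over $\mathcal G$. Bound $K-1$ of the densities by $C\sqrt J$. The remaining density has integral at most $1/\alpha_1$ with respect to $\mu$. Using (6),

$$\frac{hT}2\le J^K\,(C\sqrt J)^{K-1}\,\alpha_1^{-1}\,C^KB.$$

Thus $T\le(CB)^b$, that is, $B\ge T^{1/b}/C$.

It follows that, for a small enough $c$ and every $T\ge3$, the inequality $R(T)\ge cT^{1/b}$ holds either under $P_+$ or for a set of $\mu$ of measure at least $h$. If the first alternative occurs infinitely often, $P_+$ is the required single instance. Otherwise, the limit superior of these subsets of $[-3h,-h]$ has measure at least $h$, and any $\mu$ in it will do. ∎

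## Appendix B: Proofs of Theorems 2 and 4

Here $C,c>0$ may depend on the quantities listed in the theorems. In Theorem 2 we restart time after the warm start, which costs at most $2KA$.

Fix an action and omit it from the notation. In both settings, $Q_{k,n}=X_{k,j_{k,n}}$, where

$$X_{k,j}=\frac{z_{k,1}+\dots+z_{k,j}}j$$

and the index $j_{k,n}\ge1$ increases by one at each play. The entries $z_{k,i}\in[-1,1]$ are independent and drawn in advance. They are rewards, except that in Theorem 4 the first entry is the initial value. Action choices use separate random numbers, so conditioning on all entries does not change the action probabilities given the past.

In Theorem 2, a deterministic action has exact estimates and $u_k=0$. For every other action in either theorem, $z_{k,1}$ has a bounded density, and almost surely $\sigma_{k,n}>0$ for all $k$ and $n$. The lemmas below concern these other actions.

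Write $e_{k,j}=|X_{k,j}-\mu|$, and let $e_k$ be the current error of agent $k$. Replacing $z_{k,1}$ by $\mu$ moves $X_{k,j}$ by at most $2/j$. Hoeffding's inequality therefore gives $\mathbb P(e_{k,j}>x)\le Ce^{-cjx^2}$, and hence

$$\sum_j\mathbb P(e_{k,j}>x)\le Cx^{-2},\qquad\mathbb E\,e_{k,j}^p\le C_p\,j^{-p/2}.\tag{8}$$

With $d_k=\max_{\ell\in\mathcal N_k}|Q_\ell-Q_k|$, the definition of $\sigma_k$ gives

$$d_k/\sqrt{2K}\le\sigma_k\le d_k.\tag{9}$$

Let $\theta=K$ for rule (3) and $\theta=2b$ for rule (4). In both cases $u_k\ge\min\{1,\sigma_k^\theta\}$.

**Lemma 2.** *At all times,*

$$\sigma_k^\theta\le C\sum_{i=1}^K\min\{u_i,e_i^\theta\}.\tag{10}$$

*Moreover, if $\mathcal F_t$ is generated by all entries and all actions before time $t$, then*

$$\mathbb E\Big[\sum_{n\ge t}u_{k,n}\,\mathbb I(j_{k,n}=j)\,\Big|\,\mathcal F_t\Big]\le A\,\mathbb I(j_{k,t}\le j).\tag{11}$$

*Proof.* Let $\ell$ attain $d_k$, and let $i\in\{k,\ell\}$ have the larger error. Then $e_i\ge d_k/2$. Since $d_i\ge d_k$ and $d_k\le2$, (9) gives $u_i\ge c\,d_k^\theta$. This proves (10). For (11), the action is played with probability at least $u_{k,n}/A$, and it is played at most once while the index equals $j$. ∎

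Put $\varepsilon=\Delta/3$. Call a time *accurate* if all estimates of all actions have error at most $\varepsilon$. At an accurate time every greedy action is optimal. For a vector $q$ of the $K$ estimates of one action, let $u_k(q)$ be the resulting rate, and define

$$I(T)=\int_{[-1,1]^K}\min\Big\{T,\frac1{\max_ku_k(q)}\Big\}\,dq=\int_0^T\operatorname{Leb}\Big\{q:\max_ku_k(q)<\frac1s\Big\}\,ds.$$

**Lemma 3.** *The expected number of inaccurate times before $T$ is at most $C(1+I(T))$.*

*Proof.* Fix an action for which some error exceeds $\varepsilon$. There are two cases.

Suppose first that some agent has error at most $\varepsilon/2$. Follow a simple path to it from an agent with error above $\varepsilon$, and stop at the first vertex with error at most $\varepsilon/2$. Across some edge of this path the estimates differ by at least $\varepsilon/(2K)$. The earlier endpoint $k$ has $e_k>\varepsilon/2$ and, by (9), $u_k\ge c$. By (11) and (8), the expected number of such times is at most $C\sum_{k,j}\mathbb P(e_{k,j}>\varepsilon/2)\le C$.

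Suppose next that all errors exceed $\varepsilon/2$. Given the entries, the expected time before $T$ spent at an index vector $\mathbf j$ is at most

$$\min\Big\{T,\ \frac A{\max_ku_k(X_{1,j_1},\dots,X_{K,j_K})}\Big\}.$$

Given $z_{k,2},\dots,z_{k,j}$, the density of $X_{k,j}$ is at most $Cj$. The event $e_{k,j}>\varepsilon/2$ requires

$$\Big|\frac1j\sum_{i=2}^j(z_{k,i}-\mu)\Big|>\frac\varepsilon2-\frac2j,$$

which has probability at most $Ce^{-cj}$. So the law of $X_{k,j}$, restricted to that event, has density at most $Cje^{-cj}$. By independence across agents, the expected number of times in this case is at most $A\big(\sum_jCje^{-cj}\big)^KI(T)$. Summing over the actions completes the proof. ∎

**Proof of Theorem 4.** By (9) and integration along a spanning tree, the set $\{q:\max_k\sigma_k\le x\}$ has volume at most $Cx^{K-1}$. Hence

$$I(T)\le C+C\int_1^Ts^{-(K-1)/K}\,ds\le CT^{1/K}.$$

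At an accurate time, a suboptimal action is played with probability at most $\sigma_k^K$. Apply (10) and split each term according to whether its error exceeds $x$. By (11) and (8),

$$\mathbb E\sum_{n<T}\sigma_{k,n}^K\le C(Tx^K+x^{-2}).$$

Take $x=T^{-1/(K+2)}$. Since $1/K\le2/(K+2)$, Lemma 3 completes the proof. ∎

We now turn to rule (4). For $0<v\le1$, let $i_0=\lceil\log_2(1/v)\rceil$. The set $\{U\le v\}$ is the union over $i\ge i_0$ of the sets $\{q:\operatorname{frac}(4^{Ki}q)<2^{-i}\}$. It therefore has the following property.

**(P)** The set $\{U\le v\}$ has a period of at most $v^{2K}$, and it fills a fraction between $v/2$ and $2v$ of each period.

For a fixed agent, write $U_j=U(X_j)$. Let $\mathbb P_j$ and $\mathbb E_j$ integrate over its entry $z_j$ alone. Put $\nu=T^{1/b}$.

**Lemma 4.** *Under rule (4), $I(T)\le C\nu$. For every $y>0$,*

$$\mathbb E_j\min\{1,(y/U_j)^b\}\le C(y+jy^2).\tag{12}$$

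*For $T\ge C$ and $j\le2T+1$,*

$$\mathbb P_j(U_j\le1/\nu)\ge c/\nu.\tag{13}$$

*Proof.* Let $v<1$. Outside a null set, $\max_ku_k(q)\le v^b$ forces $U(q_k)\le v$ and $\sigma_k\le\sqrt v$ for all $k$. Integrate along a spanning tree. By (P), the root ranges over a set of measure at most $Cv$. Each other coordinate lies within $\sqrt{2Kv}$ of its parent, so it ranges over a set of measure at most $Cv^{3/2}$. The volume is thus at most $Cv^{1+3(K-1)/2}=Cv^{b-1}$. Consequently

$$I(T)\le C+C\int_1^Ts^{-(b-1)/b}\,ds\le C\nu.$$

Under $\mathbb P_j$, the variable $X_j$ lies in an interval of length $2/j$ and has density at most $Cj$. By (P), $\mathbb P_j(U_j\le v)\le C(v+jv^2)$, and this is trivially true for $v>1$ as well. Substitute $v=ys^{-1/b}$ and integrate over $s\in(0,1)$. Since $b>2$, this gives (12).

The same density is at least $cj$ on an interval of length $c/j$. Since $2K>b$, the period $\nu^{-2K}$ is $o(1/T)$. For large $T$, whole periods therefore cover at least half of that interval, and (P) gives (13). ∎

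The next lemma shows that disagreement seldom interrupts a long wait.

**Lemma 5.** *Under rule (4), $\ \mathbb E\sum_{n=T}^{2T-1}\sigma_{k,n}^{2b}\le C$.*

*Proof.* By (10), it suffices to bound the expected sum of $\min\{u,e^{2b}\}$ over this window for one agent. Let $J$ be its index at time $T$.

Given $\mathcal F_T$, consider the times in the window spent at an index $j\ge J$. Their expected contribution is at most $A$ by (11), and it is also at most $Te_j^{2b}$. Since $u\ge U_j^b$ at these times, (11) gives the third bound $Ae_j^{2b}/U_j^b$. The contribution is therefore at most $AZ_j$, where

$$Z_j=\min\Big\{1,\Big(\frac{e_j^2}{\max\{U_j,1/\nu\}}\Big)^b\Big\}.$$

The index $j=J$ contributes at most $A$. It remains to bound $\sum_{j\ge2}\mathbb E[\mathbb I(J<j)Z_j]$. Put $\bar e_j=e_{j-1}+2/j$, so that $e_j\le\bar e_j$. Neither $\bar e_j$ nor the event $\{J<j\}$ depends on $z_j$. Also, $\bar e_j$ satisfies the moment bounds in (8).

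*Indices $j\le\nu$.* If $J<j$, all the first $T$ times are spent at indices below $j$. By (11), the expected number of these times spent at index $i$ is at most $\mathbb E\min\{T,A/U_i^b\}$. Markov's inequality and (12), with $y=1/\nu$, give

$$\mathbb P(J<j)\le C\sum_{i<j}\Big(\frac1\nu+\frac i{\nu^2}\Big)\le\frac{Cj}\nu.$$

Now apply (12) with $y=\bar e_j^2$, followed by Cauchy–Schwarz:

$$\mathbb E[\mathbb I(J<j)Z_j]\le C\,\mathbb E\big[\mathbb I(J<j)(\bar e_j^2+j\bar e_j^4)\big]\le\frac Cj\sqrt{\frac j\nu}.$$

The sum over $j\le\nu$ is bounded.

*Indices $j>\nu$.* We have $Z_j\le(\nu\bar e_j^2)^b\min\{1,(\nu^{-1}/U_j)^b\}$. By (12) and (8),

$$\mathbb EZ_j\le C\nu^bj^{-b}\Big(\frac1\nu+\frac j{\nu^2}\Big)\le C\nu^{b-2}j^{1-b}.$$

Since $b>2$, the sum over $j>\nu$ is also bounded. ∎

**Proof of Theorem 2.** By Lemmas 3 and 4, inaccurate times contribute $O(T^{1/b})$ to the regret. A deterministic suboptimal action is never played at an accurate time.

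Fix an agent and a suboptimal action with a density, and let $T$ be large. Call an estimate *marked* if its value of $U$ is at most $1/\nu$. Let $N$ be the number of plays of this action at accurate times in $[T,2T)$. Among these plays, let $S$ count those that produce a marked estimate, and let $S'$ count those that start from one. By (13),

$$\mathbb ES\ge(c/\nu)\,\mathbb EN.$$

At an accurate time with a marked estimate, the action is played with probability at most $\sigma_k^{2b}+1/T$. Lemma 5 therefore gives $\mathbb ES'\le C$.

Let $V$ be the total number of transitions from an accurate time to an inaccurate one. Each transition requires a new estimate with error above $\varepsilon$, so $\mathbb EV\le C$ by (8).

Consider one of the $N$ plays, other than the last, that produces a marked estimate. Either the next of the $N$ plays starts from that estimate, or an inaccurate time lies between them. Hence $S\le1+S'+V$, and so $\mathbb EN\le C\nu$. Summing over dyadic windows, agents and actions proves the theorem. ∎

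## Appendix C: Proof of Theorem 3

Here constants may depend on everything except time and the integer $m$ introduced below. Choose $\delta>0$ such that $\mathcal M$ gives positive mass to both $(2\delta,\infty)$ and $(-\infty,-2\delta)$. Action $0$ pays $0$ in both instances. Action $1$ pays $-\delta$ in the instance $D_-$ and pays $1$ in the instance $D_+$. Put

$$w_n=\prod_{j=1}^n\Big(1-\frac{1-\gamma}{j+1}\Big),\qquad\text{so that}\qquad\frac{w_t}{w_n}\ge\frac{n+1}{t+1}\quad\text{for }t\ge n.\tag{14}$$

**Lemma 6.** *Under $D_-$, each agent $k$ has an event of positive probability on which, for all $n$,*

$$\sigma_{k,n}(0)\ge c\,w_n,\qquad\sigma_{k,n}(1)\ge\frac c{1+j_n},$$

*where $j_n$ is the number of its plays of action $1$ before time $n$.*

*Proof.* Take a neighbour $\ell\ne k$. Consider the event that both initial values of $k$ exceed $2\delta$ and both initial values of $\ell$ are below $-2\delta$. The update (1) is monotone and fixes $Q^\star=(0,-\delta)$. Hence $Q_\ell\le Q^\star\le Q_k$ entrywise at all times.

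Since $\max_aQ_k(a)\ge Q_k(0)\ge0$, induction gives $Q_{k,n}(0)\ge2\delta w_n$ and $Q_{k,n}(1)+\delta\ge2\delta/(1+j_n)$. The claim follows from (9). ∎

**Proof of Theorem 3.** For GEA, Lemma 6, (14) and (2) give $L_k\le C\log(n+2)$ for all $n$, on an event of positive probability. Since $\eta_k(1)\ge1/(1+L_k)$, its regret under $D_-$ is $\Omega(T/\log T)$.

Now put $\rho=1/(2K)$. Suppose that a tempered policy has $R(t)\le Ct^\rho$ for all $t\ge1$ on both instances.

*Step 1: the instance $D_-$.* Fix $k$ and $t$. By Markov's inequality, the event of Lemma 6 and the event $j_t\le Ct^\rho$ occur together with probability bounded below, uniformly in $t$. On their intersection, monotonicity gives $\eta_{k,n}(1)\ge F_k(c_1t^{-\rho},c_1w_t)$ for all $n<t$, where $c_1>0$ is a constant. The regret bound then implies

$$F_k(c_1t^{-\rho},\,c_1w_t)\le C_1t^{\rho-1}\qquad\text{for all }k\text{ and all }t\ge1.\tag{15}$$

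*Step 2: accidental agreement under $D_+$.* Let $m$ be a large integer. Put

$$\epsilon=\frac{c_1}{2m},\qquad\kappa=\min\Big\{1,\frac\rho{2KC_1}\Big\},\qquad T=\Big\lfloor\frac{(\kappa m)^{1/\rho}}m\Big\rfloor.$$

Let $\mathcal E$ be the event that all $Q_{k,0}(0)$ exceed $2\delta$, all $Q_{k,0}(1)$ are below $-2\delta$, and each of these two groups has diameter at most $\epsilon$. Divide each tail of the support of $\mathcal M$ into $O(1/\epsilon)$ intervals of length $\epsilon$. Jensen's inequality, applied to the $K$-th powers of their masses, gives $\mathbb P(\mathcal E)\ge c\,\epsilon^{2(K-1)}$.

*Step 3: the agreement persists.* On $\mathcal E$, until somebody plays $1$, we have $Q_{k,n}(0)=w_nQ_{k,0}(0)>0$, while $Q_{k,n}(1)$ is unchanged. Thus $\sigma_{k,n}(0)\le\epsilon w_n$ and $\sigma_{k,n}(1)\le\epsilon$. For large $m$ we have $\lambda\epsilon<2\delta$, so equality holds in Definition 2.

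For $n<T$, take $t=m(n+1)$. Then $t^\rho\le\kappa m\le m$, which gives $\epsilon\le c_1t^{-\rho}$. By (14), also $\epsilon w_n\le c_1w_t$. By (15), the probability given $\mathcal E$ that anyone plays $1$ before time $T$ is at most

$$KC_1\sum_{n<T}\big(m(n+1)\big)^{\rho-1}\le\frac{KC_1(mT)^\rho}{\rho m}\le\frac12.$$

Since $T$ is of order $m^{2K-1}$, the regret under $D_+$ satisfies

$$R(T)\ge cT\,m^{-2(K-1)}\ge cm.$$

The assumed bound gives $R(T)\le CT^\rho\le Cm^{1-\rho}$. This is a contradiction for large $m$. ∎
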